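# Sweeping Search for Smart Evaders Below the Critical Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smart evader with speed limit $V_T$ starts in a disk of radius $R_0$ in the open plane. It is sought by a line formation with sensing length $2r$ and speed $V_s$. For a thin sensor, certain detection requires roughly the critical speed $V_{LB}=\pi R_0V_T/r$. We ask what a slower formation can guarantee by randomizing. Fix $\sigma=V_s/V_{LB}<1$, let $r/R_0\to0$, and suppose that the evader knows the route in advance up to a small error, which is then sent to zero. We prove that for $\sigma\le1/4$ the least achievable escape probability is exactly $e^{-2\sigma}$, the value of Koopman's random search formula. It is strictly smaller for $\sigma>1/3$, and it is asymptotic to $1-\sigma$ as $\sigma\to1$. An explicit spiral protocol is within $0.05$ of optimal for every $\sigma$. For completely secret routes we prove that an evader watching the formation escapes with probability at least $(1-\sigma-2r/R_0)^2$ whenever $\sigma+2r/R_0<1$. In the thin sensor limit, randomization does not lower the critical speed even against an evader that sees nothing.

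## 1 Introduction

This paper studies how to search for a smart evader when the sweepers are too slow to be certain of finding it. The setting is that of Francos and Bruckstein [1, 2]. The evader starts anywhere in a disk of radius $R_0$, moves at speed at most $V_T$, and may leave the disk. A formation carries a line sensor of length $2r$ whose center moves at speed at most $V_s$. Comparing the rate at which area is swept with the rate at which the evader region grows leads to the quantities

$$V_{LB}=\frac{\pi R_0V_T}{r},\qquad \sigma=\frac{V_s}{V_{LB}}.$$

The improved spiral of [2] guarantees detection slightly above $V_{LB}$. Well below this speed a deterministic protocol guarantees nothing, because an evader that knows it can choose a safe path. Since $V_{LB}$ grows with $R_0$, any formation that arrives late enough is in this situation.

Search theory has a traditional estimate for this case. Suppose the sweeping effort is scattered independently and uniformly over the expanding disk. Koopman's random search formula [3, 4] then gives the escape probability

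$$\exp\left(-\int_0^\infty\frac{2rV_s\,dt}{\pi(R_0+V_Tt)^2}\right)=e^{-2\sigma}. \tag{1}$$

This cannot always be optimal, since it remains positive at speeds where a spiral succeeds with certainty. One might expect it never to be optimal, since random search covers some places twice. We show that, against an evader that knows the route approximately, it is exactly optimal over a whole interval of speeds and then gives way to a spiral.

**Contributions.** The first three results concern the limit $r/R_0\to0$ and routes that are public up to a vanishing error.

- For $\sigma\le1/4$, no protocol improves on (1).
- A sparse spiral protocol improves on (1) for every $\sigma>1/3$. There is a single transition between these two behaviors.
- The sparse spiral protocol is asymptotically optimal as $\sigma\to1$, and its escape probability is within $0.05$ of optimal for all $\sigma<1$.
- For arbitrary randomized protocols, including secret ones, we prove a lower bound on the escape probability that holds at finite sensor length.
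- As $r/R_0\to0$, the guaranteed detection probability tends to one if and only if $\sigma\ge1$, even if the evader has no information about the formation.

**Comparison To Related Research**

The works [1, 2], and that of McGee and Hedrick [5] on disk sensors, concern deterministic protocols and certain detection. The area comparison used in [1] is the starting point of our lower bounds. A continuum version of the deterministic problem is studied by Bressan, Chiri and Salehi [6].

Search for a target fleeing from a known position is called the flaming datum problem. Danskin [7] solved an approximate version in which the target keeps a constant velocity, and found that the searchers should spiral inward. Washburn [4] reports experiments on expanding area search. Hohzaki and Washburn [8] bound the value of a version with a battery constraint. That random search achieves (1) is the classical expectation. To our knowledge, the converse for a maneuvering evader and the transition away from (1) are new. Schmidt [9] recently determined the critical rate for enclosing an invisible evader by permanent walls. In that problem failed attempts can be repeated, whereas here the integral in (1) is finite.

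Two of our tools are borrowed. The evader of Section 3 uses the mass transport proof of the Brunn–Minkowski inequality, in the form due to McCann [10]. The random offsets of Section 5 adapt the hide-and-relocate strategy in Gal's solution of the princess and monster game [11].

## 2 Randomized Sweep Protocols

Write $B(x,a)$ for a closed disk, $D_a=B(0,a)$, and $|A|$ for area. The sensor is a segment of length $2r$ centered at $p(t)$, where $p(0)\in D_{R_0}$ and $p$ has speed at most $V_s$. Its orientation may vary in any continuous way. Detection occurs when the evader lies on the sensor. Our lower bounds use only that the sensor lies in $B(p(t),r)$, so all the results also hold for disk sensors.

A *protocol* is a probability distribution over such motions on a finite time interval, whose length the sweepers choose. The evader knows the protocol and watches the formation. Thus its position at time $t$ may depend on its own randomness and on the formation's motion up to time $t$. The *escape probability* of a protocol is the supremum, over evader strategies, of the probability that no detection occurs.

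A protocol is *$\varepsilon$-public* if there is a nonrandom continuous route $\gamma$ with $|p(t)-\gamma(t)|\le\varepsilon R_0$ at all times. The preprogrammed protocols of [1, 2] have $\varepsilon=0$. A small positive $\varepsilon$ keeps the plan public and hides only the exact tracks. For fixed $\sigma$ define

$$S(\sigma)=\lim_{\varepsilon\to0}\ \liminf_{r/R_0\to0}\ \inf\{\text{escape probability of an $\varepsilon$-public protocol}\}.$$

The outer limit exists by monotonicity. Our protocols work for all sufficiently small $r/R_0$, so our bounds on $S$ also hold with $\limsup$ in place of $\liminf$. Put

$$U(\sigma)=\inf_{0<x<1}\,(1-\sigma x)\exp\left(\frac{2\sigma x}{\ln(1-x)}\right). \tag{2}$$

**Theorem 1.** *Let $0<\sigma<1$.*

*(a) We have $\dfrac{1-\sigma}{1+\sigma}\le S(\sigma)\le U(\sigma)$, and the two bounds differ by less than $0.05$.*

*(b) If $\sigma\le1/4$, then $S(\sigma)=e^{-2\sigma}$.*

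*(c) If $\sigma>1/3$, then $S(\sigma)<e^{-2\sigma}$. The function $e^{2\sigma}S(\sigma)$ is nonincreasing, so there is a single transition point, and it lies in $[1/4,1/3]$.*

*(d) As $\sigma\to1$, $S(\sigma)/(1-\sigma)\to1$.*

**Paper Organization.** Section 3 treats arbitrary protocols. Section 4 constructs the sparse spiral and proves the upper bounds and part (c). Section 5 derives an area inequality for public routes, deduces the lower bound in (a), and treats an evader that sees nothing. Sections 6 and 7 prove (b) and (d). Section 8 compares the bounds and completes (a).

## 3 A Universal Bound on the Escape Probability

**Theorem 2.** *If $\sigma+2r/R_0<1$, then every protocol, public or not, has escape probability at least $(1-\sigma-2r/R_0)^2$.*

We use the following consequence of McCann's displacement convexity theory [10]. Let $f_0,f_1$ be bounded, compactly supported probability densities in the plane. There is a map $v$, the gradient of a convex function, that transports $f_0$ to $f_1$. The image of $f_0$ under $x\mapsto x+v(x)$ has a density $f$ with

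$$\|f\|_\infty^{-1/2}\ge\|f_0\|_\infty^{-1/2}+\|f_1\|_\infty^{-1/2}. \tag{3}$$

This follows from the Jacobian equation and the inequality $\det(I+Dv)^{1/2}\ge1+(\det Dv)^{1/2}$.

*Proof of Theorem 2.* Take $V_T=1$ and a small time step $\tau$. Let $p_k$ be $p(k\tau)$ rounded to a countable grid with error at most $\tau^2$. The rounding avoids measurability questions. Set

$$r'=r+(V_s+1)\tau+\tau^2,\qquad B_k=B(p_k,r').$$

An evader outside $B_k$ at time $k\tau$ is safe until time $(k+1)\tau$, and is then outside $B(p_k,r'-\tau)$. The part of $B_{k+1}$ that it can occupy at that time therefore has area at most

$$2r'(V_s\tau+2\tau^2)+2\pi r'\tau=:2\pi b\tau .$$

As $\tau\to0$ we have $b\to\sigma R_0+r$.

The evader starts uniformly in $D_{R_0}$. For each observed sequence $p_0,\dots,p_k$ we construct a measure dominated by the law of its position on the event that it was outside $B_j$ at time $j\tau$ for all $j\le k$. This measure has density at most $c_k$ and mass $\pi a_k^2c_k$, where $a_k>b$. Surplus mass is discarded. Initially $c_0=1/(\pi R_0^2)$ and $a_0^2=R_0^2-r'^2$.

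At step $k$ the evader moves straight from $x$ to $x+v(x)$, where $v$ transports the normalized measure to the uniform distribution on $D_\tau$. By (3) and the area bound above, we can take

$$c_{k+1}=\frac{c_ka_k^2}{(a_k+\tau)^2},\qquad a_{k+1}^2=(a_k+\tau)^2-2b\tau .$$

Since $a_k>b$, squaring shows that $a_{k+1}\ge a_k+\tau-b\tau/a_k$. Equivalently,

$$a_{k+1}-b\ge(a_k-b)(a_k+\tau)/a_k .$$

Thus $c_k(a_k-b)^2$ never decreases, and the mass is always at least $(a_0-b)^2/R_0^2$. For small $\tau$ we have $a_0-b>R_0(1-\sigma)-2r$. ∎

In particular, under this hypothesis every deterministic protocol misses some evader path.

## 4 The Sparse Spiral Sweep Protocol

Choose units in which $V_T=1$ and $2rV_s=2\pi$. Then $R_0=1/\sigma$. Start the clock at $t=R_0$, so that at time $t$ the evader is in $D_t$. In this section $o(1)$ refers to $r\to0$.

The formation imitates a much longer sensor that detects with probability $q$. This virtual sensor follows the wavefront and steps inward after each lap, as in the improved spiral of [2]. The imitation is built from the following maneuver.

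**Lemma 1.** *Fix $q\in(0,1]$. Let $Q$ be a square of side $h$ at distance $O(h)$ from the formation, where $r=o(h)$ and $h^2=o(r)$. There is a random maneuver, called a look, of nonrandom duration $(1+o(1))qh^2/(2\pi)$, which stays within $O(h)$ of $Q$ and ends at its center. Given the past, an evader that is in $Q$ when the look begins is detected with probability at least $q$.*

*Proof.* Take lines parallel to a side of $Q$, with spacing $2(r-h^2)/q$ and a fresh uniformly random offset. Traverse each line that passes within $r$ of $Q$, with the sensor perpendicular to it, overshooting $Q$ by $r$ at both ends. Including the connecting moves, the length is $(1+o(1))qh^2/(2r)$. Waiting if necessary gives the stated duration, which is less than $h^2$.

The evader therefore moves less than $h^2$ during the look. With probability $q$ its initial position is within $r-h^2$ of one of the lines. In that case it stays in the strip swept along that line and is detected. ∎

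**Lemma 2.** *Fix $q\in(0,1]$, a time $t<1/q$, and a time $t'>-q^{-1}\ln(1-qt)$. For small $r$ there is a maneuver during $[t,t']$, called a stage of density $q$, which detects the evader with conditional probability at least $q$ given the past. It stays within $o(1)$ of a nonrandom route.*

*Proof.* Choose $b\in(t,1/q)$ with $-b\ln(1-t/b)<t'$, and put $h=r^{4/5}$. The formation first travels to the boundary of the evader region, which takes time $O(r)$. Call an evader path *examined* once it has been in the square of some look of this stage at the start of that look.

Suppose that at the start of a lap all unexamined paths are in $D_a$, where $r^{3/5}<a\le t+o(1)$. At time $s$ into the lap, the virtual sensor is the radial segment between radii $a+s-h$ and $a+s$. It rotates at angular speed $2\pi b/(ah)$. The lap consists of $\lceil2\pi a/h\rceil+2$ slots, each of duration $h^2/(2\pi b)$.

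During one slot the virtual sensor turns through $h/a=o(1)$ and stays in a square of side $(1+o(1))h$. The formation performs a look at this square. The look fits into the slot because $q<1/b$. Enlarging the square by $h^2$ on each side ensures that every path touching the virtual sensor during the slot is examined.

The lap lasts $T=(1+o(1))ah/b<h$. Consider a path that starts the lap in $D_a$ and ends it outside $D_{a+T-h}$. Its distance from the origin minus $s$ is nonincreasing, so that distance lies between $a+s-h$ and $a+s$ throughout. Its polar angle changes by at most $h/(a-h)\le2h/a$, while the virtual sensor turns through at least $2\pi+2h/a$. Hence the path touches the virtual sensor.

After the lap all unexamined paths are therefore in $D_{a-(h-T)}$. The next lap starts at the angle where this one ended. Since $T/(h-T)=(1+o(1))a/(b-a)$, the radius falls to $r^{3/5}$ or less at time

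$$t+\int_0^t\frac{a\,da}{b-a}+o(1)=-b\ln(1-t/b)+o(1).$$

*The end game.* One more look, at the square of side $2r^{3/5}$ centered at the origin, examines all remaining paths in time $o(1)$.

Every path is now examined. Whether a given look is the first to examine the evader is determined before that look's offset is drawn. Lemma 1 therefore gives detection probability at least $q$. The formation stays within $O(r^{3/5})$ of the route joining the centers of the squares. ∎

### 4.1 Choosing the Densities

Let $L(x)=-\ln(1-x)/x$, so that $1/L(x)=1-x/2-x^2/12+O(x^3)$. A stage of density $q=x/t$ can end at a time $t'$ arbitrarily close to $tL(x)$. For small $x$ this gives

$$q=(2+O(x))\left(\frac1t-\frac1{t'}\right).$$

Hence a succession of thin stages between times $t_a<t_b$ multiplies the escape probability by at most

$$\exp\left(-\frac2{t_a}+\frac2{t_b}\right), \tag{4}$$

up to an arbitrarily small error.

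The *sparse spiral protocol* performs one stage of density $\sigma x$, followed by thin stages for a long time. The first stage ends near time $L(x)/\sigma$. The resulting bound on the escape probability is arbitrarily close to $(1-\sigma x)e^{-2\sigma/L(x)}$. This proves $S\le U$. Letting $x\to0$ and $x\to1$ gives

$$S(\sigma)\le U(\sigma)\le\min\{e^{-2\sigma},\,1-\sigma\}. \tag{5}$$

*Proof of Theorem 1(c).* We have

$$\ln\left[(1-\sigma x)e^{-2\sigma/L(x)}\right]=-2\sigma+\tfrac16\sigma(1-3\sigma)x^2+O(x^3),$$

so $U(\sigma)<e^{-2\sigma}$ when $\sigma>1/3$.

For $\sigma'<\sigma$, perform thin stages until just before time $1/\sigma'$. Then move to the starting position of any protocol for the disk $D_{1/\sigma'}$ and run it independently. By (4), $S(\sigma)\le e^{-2(\sigma-\sigma')}S(\sigma')$. ∎

## 5 Evading a Public Route

### 5.1 Reduction to a Hazard Field

Fix $R>1$ and a step $\tau$ whose reciprocal is a positive integer. Put $t_k=R+k\tau$, and call $[t_k,t_{k+1}]$ the $k$th *epoch*.

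A *hazard field* is a bounded Borel function $\kappa(x,t)\ge0$ with two properties. First, it is Lipschitz in $x$ and supported in a disk, with Lipschitz constant and radius independent of $t$. Second, its integral over the plane and over any one epoch is at most $\mu\tau$, where

$$\mu+\sqrt{4\pi\mu\tau}\le2\pi. \tag{6}$$

A *nominal path* is a 1-Lipschitz curve $y$ with $y(t_0)\in D_R$. Its exposure in epoch $k$ is $e_k(y)=\int_{t_k}^{t_{k+1}}\kappa(y(t),t)\,dt$. Define

$$u_k(x)=\max_{y:\ y(t_k)=x}\ \prod_{j<k}(1-e_j(y))_+$$

on $D_{t_k}$, and $u_k=0$ elsewhere. By the Arzelà–Ascoli theorem the maximum is attained and $u_k$ is upper semicontinuous. The numbers $\max u_k$ decrease to a limit $u_\infty$.

**Lemma 3.** *Let $1<R<1/\sigma$, let $\tau$ be sufficiently small, and let $\delta\in(0,1)$. If $\varepsilon$ and $r/R_0$ are small enough, every $\varepsilon$-public protocol has a hazard field with the following property. For each $N$, the evader can avoid detection for a time $N\tau R_0/(RV_T)$ with probability at least $\max u_N-\delta$. Consequently $S(\sigma)\ge\inf_\kappa u_\infty$.*

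*Proof.* Fix $\mu\in(2\pi\sigma R,2\pi)$ and take $\tau$ satisfying (6). For a small $\eta>0$, choose units in which $R_0=(1+\eta)R$ and $V_T=1+\eta$. Start the clock at $R$, and let the formation rest after its protocol ends. As $r\to0$,

$$M:=2r(V_s+V_T)\longrightarrow2\pi\sigma R(1+\eta)^2 .$$

Put $h=\eta^3\tau/2$. Choosing first $\eta$ and then $\varepsilon$ and $r$ small, we may assume

$$M\big((1+2\eta)^2+16\eta\big)\le\mu,\qquad \varepsilon R_0+2r\le\eta h,\qquad \eta\ln(1/\delta)+r^2/h^2\le\delta .$$

The evader follows a nominal path $y$ plus a random offset. Let $\omega_0,\omega_1,\dots$ be independent and uniform in $D_h$. During the first $(1-\eta^2)\tau$ of epoch $k$, called the *hold*, the offset is $\omega_k$. It then moves linearly to $\omega_k+\omega_{k+1}$, and from there to $\omega_{k+1}$. Each of these two *transitions* takes time $\eta^2\tau/2$. The evader starts in $D_{R_0}$ and has speed at most $1+\eta$.

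Define $\kappa$ using Lipschitz cutoff functions centered at $\gamma(t)$, as follows.

- During holds, $\kappa$ equals its maximum $M/(\pi h^2)$ up to radius $(1+\eta)h$ and vanishes beyond $(1+2\eta)h$.
- During transitions, $\kappa$ equals its maximum $M/(\eta\pi h^2)$ up to radius $3h$ and vanishes beyond $4h$.

Its integral over an epoch is at most $\mu\tau$.

We need an elementary area estimate. Let $z(t)$ have speed at most $V_s+V_T$ on a time interval. The points of $D_h$ that are initially outside $B(z(t),r)$ and later inside it have area at most

$$M\int\mathbf 1\{|z(t)|\le h+2r\}\,dt . \tag{7}$$

To see this, apply $|B(z',r')\setminus B(z,r')|\le2r'|z'-z|$ along a fine partition of the interval, count only the steps whose disks meet $D_h$, and let $r'\downarrow r$.

Fix the realized motion $p$. Applying (7) to $z=p-y$ shows that the probability of entering $B(p(t),r)$ from outside during hold $k$ is at most $e_k(y)$. This event depends only on $\omega_k$, so these events are independent.

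In each transition one of the two offsets has coefficient one. Condition on the other and absorb it into $z$. By (7), the two transitions of epoch $k$ together contribute probability at most $\eta e_k(y)$. The initial instant contributes at most $r^2/h^2$.

Suppose $\prod_{k<N}(1-e_k(y))_+\ge\delta$. Then $\sum_{k<N}e_k(y)\le\ln(1/\delta)$, so the evader avoids $B(p(t),r)$ until $t_N$ with probability at least

$$\prod_{k<N}(1-e_k(y))_+-\delta . \tag{8}$$

If the product is less than $\delta$, this bound is trivial. The field depends on the protocol only through the public route, so the evader can choose $y$ to maximize the product. ∎

### 5.2 An Area Inequality for All Survival Levels

The deterministic theory follows one evader region. We follow one region for each survival level $s$, through its equivalent radius

$$a_k(s)=\sqrt{|\{u_k>s\}|/\pi}\ \le\ t_k .$$

This is nonincreasing in $s$. A *test function* is a continuous nondecreasing $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and

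$$\varphi(s)-\varphi(s')\le1-s'/s\qquad(0\le s'<s). \tag{9}$$

It takes values in $[0,1]$, and rescaling its argument gives another test function.

**Lemma 4.** *For every hazard field and every test function,*

$$\int a_{k+1}^2\,d\varphi\ \ge\ \int a_k^2\,d\varphi+2\tau\left(\int a_k\,d\varphi-1\right). \tag{10}$$

*Proof.* Divide the epoch into $n$ intervals $J_j$ of length $d=\tau/n$. Put $f_0=\varphi(u_k)$ and

$$K_j(x)=\int_{J_j}\max_{B(x,d)}\kappa(\cdot,t)\,dt,\qquad f_{j+1}(x)=\Big(\max_{B(x,d)}f_j-K_j(x)\Big)_+ .$$

As $n\to\infty$, we have $K:=\sum_j\int K_j\le\mu\tau+o(1)$.

If $f_n(x)>0$, tracing the maxima backward gives a 1-Lipschitz polygonal path from some $x_0$ to $x$. Its exposure $e$ satisfies $f_n(x)\le\varphi(u_k(x_0))-e$. By (9), the right side is at most $\varphi(u_k(x_0)(1-e))$. Hence $f_n\le\varphi(u_{k+1})$.

Let $I(f)=\int_0^1\sqrt{4\pi|\{f>z\}|}\,dz$. The Brunn–Minkowski inequality, applied to each superlevel set, gives

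$$\int f_{j+1}\ge\int f_j+d\,I(f_j)-\int K_j .$$

Also $f_{j+1}\ge f_j-K_j$, so $\int(f_0-f_j)_+\le K$. The inequality $\sqrt A-\sqrt{A'}\le\sqrt{(A-A')_+}$ and the Cauchy–Schwarz inequality then give $I(f_j)\ge I(f_0)-\sqrt{4\pi K}$. Sum over $j$, let $n\to\infty$ and use (6):

$$\int\varphi(u_{k+1})\ge\int\varphi(u_k)+\tau I(f_0)-2\pi\tau .$$

Finally, $\int\varphi(u_k)=\pi\int a_k^2\,d\varphi$ and $I(f_0)=2\pi\int a_k\,d\varphi$. ∎

### 5.3 A Lower Bound at Every Speed

For $\ell\ge0$ let

$$m_k(\ell)=\int_\ell^\infty(a_k(s)^2-1)_+\,ds,\qquad m_k=m_k(0).$$

Suppose $m_k(\ell)>0$, and let $s_*=\sup\{s:a_k(s)>1\}$. The function with slope $1/s_*$ on $[\ell,s_*]$ and slope zero elsewhere is a test function. With this choice (10) yields

$$m_{k+1}(\ell)\ge m_k(\ell)+2\tau\left(\int_\ell^\infty(a_k-1)_+\,ds-\ell\right). \tag{11}$$

Take $\ell=0$ and use $(a_k-1)_+\ge(a_k^2-1)_+/(t_k+1)$. This gives $m_{k+1}\ge m_k(t_{k+2}+1)/(t_k+1)$. Hence the ratio $m_k/[(t_k+1)(t_{k+1}+1)]$ is nondecreasing. It is at most $\max u_k$, because $m_k\le t_k^2\max u_k$. Since $m_0=R^2-1$, we obtain for every $k$

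$$\frac{R-1}{R+1+\tau}\ \le\ \frac{m_k}{(t_k+1)(t_{k+1}+1)}\ \le\ u_\infty . \tag{12}$$

Letting $\tau\to0$ and then $R\uparrow1/\sigma$ in Lemma 3 proves $S(\sigma)\ge(1-\sigma)/(1+\sigma)$.

### 5.4 An Evader That Sees Nothing

In the classical flaming datum game the evader has no information about the searcher's motion. It can still guess.

**Theorem 3.** *Fix $R_0$, $V_T$ and $\sigma<1$. There are $c(\sigma)>0$ and a single random evader path that escapes every motion of the formation with probability at least $c(\sigma)$, for all sufficiently small $r$.*

*Proof.* Use the setting of Lemma 3 with $\beta=(R-1)/(R+2)$ and $\delta=\beta/4$. For a large $N$, let $\mathcal N$ be a finite $\eta h/2$-net, in the uniform norm, of the nominal paths on $[t_0,t_N]$. The evader picks a member of $\mathcal N$ uniformly and follows it with the random offsets. After $t_N$ it keeps a constant velocity chosen uniformly from $D_1$.

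Fix a motion $p$ and form the hazard field with $\gamma=p$. By (12), $\int u_N\ge\pi m_N\ge\pi\beta t_N^2$. So the set $\{u_N\ge\beta/2\}$ has area at least $\pi\beta t_N^2/2$, and contains $n\ge\beta t_N^2/2$ points at mutual distances at least $1$. Replace maximizing paths to these points by their nearest members of $\mathcal N$, which are distinct. The approximation error plays the role of $\varepsilon R_0$ in the proof of (8). Each of these $n$ choices therefore survives until $t_N$ with probability at least $\beta/4$.

Put $s_0=32/\beta$. Given the final velocity, the positions at time $t_N$ from which the evader enters $B(p(t),r)$ during the next $s_0$ time units have area at most $Ms_0$. The $n$ offset disks are disjoint, so the $n$ corresponding probabilities sum to at most $Ms_0/(\pi h^2)\le2s_0/h^2$.

For $s\ge s_0$, condition instead on the position $x$ at time $t_N$. The velocities detected at time $t_N+s$ lie in a disk of radius $r/s$ centered at $(p(t_N+s)-x)/s$. While this disk meets $D_1$, its center has speed at most $(V_s+2)/s$. As in (7), it covers new area of $D_1$ at rate at most $2M/s^2$. The remaining probability of detection is thus at most $4/s_0=\beta/8$.

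The escape probabilities of the $n$ choices sum to at least $n\beta/8-2s_0/h^2$. This exceeds $1$ for an $N$ independent of $p$ and $r$. Take $c(\sigma)=1/\#\mathcal N$. ∎

For $\sigma\ge1$, the formation can make the escape probability tend to zero by using (5) with ratios increasing to $1$. So in the thin sensor limit $V_{LB}$ is also the exact threshold of the classical game.

## 6 Optimality of the Random Search Law

We now prove Theorem 1(b). The proof applies (10) at a survival level that is chosen afresh in each epoch. Let

$$\Phi(x)=\begin{cases}\frac34x^{4/3},&0\le x\le1,\\[2pt] 1-\frac14x^{-4},&x\ge1.\end{cases}$$

For $x'\le1\le x$, condition (9) is Young's inequality $x'/x\le\frac34x'^{4/3}+\frac14x^{-4}$. The other cases reduce to this one. For $x'<x\le1$ the increment of $\Phi$ is $x^{4/3}(\Phi(1)-\Phi(x'/x))$, and for $1\le x'<x$ it is $x'^{-4}(\Phi(x/x')-\Phi(1))$. Thus $\Phi$ is a test function.

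It is continuously differentiable and satisfies

$$1-x\Phi'(x)=4\left(\Phi(x)-\tfrac34\right)_++\tfrac43\left(\tfrac34-\Phi(x)\right)_+ . \tag{13}$$

Young's inequality also gives $2\Phi(x)-\frac12\le\frac32x^{4/3}-\frac12\le x^2$.

Write $\langle\cdot\rangle_k$ for the average over $D_{t_k}$, and define

$$W_k=\sup_{s>0}\ s^2\left(2\langle\Phi(u_k/s)\rangle_k-\tfrac12\right).$$

Then $W_k\le(\max u_k)^2$, and taking $s=1$ shows that $W_0=1$.

**Lemma 5.** *If $W_k>0$ and $t_k\ge4+2\tau$, then*

$$W_{k+1}\ge W_k\left(1-\frac{4\tau+2\tau^2}{t_{k+1}^2}\right).$$

*Proof.* The expression defining $W_k$ tends to zero as $s\to0$ and is negative for large $s$. It therefore has a maximizer $s$. Put

$$F=\Phi(u_k/s),\quad c=\langle F\rangle_k,\quad H=2c-\tfrac12,\quad A=\langle(F-\tfrac34)_+\rangle_k,\quad B=\langle(\tfrac34-F)_+\rangle_k .$$

Since $c=\frac34+A-B$, we have $1-H=2(B-A)$. The derivative in $s$ vanishes, so $H=\langle(u_k/s)\Phi'(u_k/s)\rangle_k$. By (13) this means $1-H=4A+\frac43B$. Therefore

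$$B=9A,\qquad 1-H=16A .$$

Let $\alpha(z)$ be the fraction of $D_{t_k}$ on which $F>z$, and let $G=\int_0^1(\sqrt\alpha-\alpha)\,dz\ge0$. We claim that

$$4G\ge1-H. \tag{14}$$

Write $\alpha(3/4)=w^2$ with $w\ge0$. If $w=0$, then $A=0$ and the claim holds. Otherwise, monotonicity of $\alpha$ gives

$$\sqrt\alpha-\alpha\ge\frac{1-w}{w}\,\alpha\quad\text{for }z>\tfrac34,\qquad \sqrt\alpha-\alpha\ge\frac{w}{1+w}\,(1-\alpha)\quad\text{for }z<\tfrac34 .$$

Integrating, we find

$$G\ge\frac{1-w}{w}A+\frac{w}{1+w}\,9A=\left(4+\frac{(1-2w)^2}{w(1+w)}\right)A\ge4A,$$

which proves (14).

Now let $c'=\langle\Phi(u_{k+1}/s)\rangle_{k+1}$. For $\varphi=\Phi(\cdot/s)$, inequality (10) reads $t_{k+1}^2c'\ge t_k^2c+2\tau t_k(c+G)-2\tau$. Since $c\le1$,

$$t_{k+1}^2(c'-c)\ge2\tau t_kG-(2\tau+\tau^2). \tag{15}$$

By (14) and $t_k\ge4+2\tau$, the right side is at least $-(2\tau+\tau^2)H$. The lemma follows from $W_k=s^2H$ and $W_{k+1}\ge s^2(H+2(c'-c))$. ∎

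*Proof of Theorem 1(b).* For $\sigma<1/4$, take $4<R<1/\sigma$ and a small $\tau$. Since $\sum_{k<N}\tau/t_{k+1}^2\le1/R-1/t_N$, Lemma 5 gives

$$\max u_N\ge\sqrt{W_N}\ge\exp\left(-(2+O(\tau))\left(\frac1R-\frac1{t_N}\right)\right). \tag{16}$$

Apply Lemma 3, and let $\tau\to0$ and then $R\uparrow1/\sigma$. This gives $S(\sigma)\ge e^{-2\sigma}$, and (5) gives equality.

For $\sigma=1/4$ we must take $R<4$. Inequality (15) holds for every $s$. Using it with $s=1$ and $G\ge0$ shows that $W_k\ge1-O(4-R+\tau)$ when $t_k$ first reaches $4+2\tau$. From then on the same argument applies. ∎

Estimates (4) and (16) also match at finite times. So for $\sigma\le1/4$ and a fixed deadline $T$, the optimal escape probability in the same limit is $\exp(-2\sigma V_TT/(R_0+V_TT))$.

## 7 Optimality Near the Critical Speed

Just below the critical speed, the formation can clear the disk only by letting a little probability leak out. We show that it is then occupied for too long to recover that loss. By Lemma 3 and (5), Theorem 1(d) follows from the next lemma.

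**Lemma 6.** *For every $\theta\in(0,1)$ there is $\xi_0>0$ such that, if $R=1+\xi$ with $0<\xi<\xi_0$, then $u_\infty>\theta\xi$ for every $\tau$ and every hazard field.*

*Proof.* Suppose that $u_\infty\le\theta\xi$. By (12),

$$m_k\le\theta\xi(t_k+2)^2\quad\text{for all }k. \tag{17}$$

Fix $\theta<\theta_1<\theta_2<1$ and $\zeta\in(0,1)$ with $(2+\zeta)\theta_2<2$. All constants below are independent of $\xi$, $\tau$ and the field.

*Step 1: a low level leaks out.* Put $\ell=\theta_2\xi$ and $d_k=m_k(\ell)-(2+\zeta)\ell$. Since $m_0(\ell)=(1-\ell)(2\xi+\xi^2)$, for small $\xi$ the number $d_0$ is at least a positive constant times $\xi$. As long as $a_k(\ell)\le1+\zeta$, inequality (11) gives

$$d_{k+1}\ge\left(1+\frac{2\tau}{2+\zeta}\right)d_k .$$

This is growth by a factor of at least $5/3$ per unit time, which eventually contradicts (17). So there are a constant $T$ and an index $j_0$ with $t_{j_0}\le T$ and $a_{j_0}(\theta_2\xi)>1+\zeta$.

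Define $A_0=1+\zeta$ and $A_{i+1}^2=A_i^2+2(A_i-1)$. Then $A_i\to\infty$ and $A_{i+1}-A_i\to1$. Fix $n$ such that

$$\theta_1(A_n^2-1)>\theta(T+n+2)^2. \tag{18}$$

From now on we consider only times up to $T+n$, and we put $s_0=e^{-2(T+n)}$.

*Step 2: the higher levels stay near radius one.* We claim that $\int_0^sa_k^2\ge s$ for $s\le(1+2\tau)^{-k}$. As $a_k$ is nonincreasing, it suffices to treat the largest such $s$. The claim holds for $k=0$.

Assume it for $k$, and put $s'=s/(1+2\tau)$ and $a=a_k(s')$. With $\varphi=\min(\cdot/s',1)$, inequality (10) gives

$$\int_0^{s'}a_{k+1}^2\ge\int_0^{s'}a_k^2+2\tau s'(a-1).$$

If $a\ge1$, the right side is at least $s'$. If $a<1$, then $\int_0^{s'}a_k^2\ge s-(s-s')a^2$, and the right side is at least $s'+2\tau s'(a-a^2)\ge s'$. This proves the claim.

Combining the claim with (17), we obtain

$$\int_0^{s_0}|a_k^2-1|\le2m_k=O(\xi),\qquad\text{and hence}\qquad a_k(s_0/2)\ge1-O(\xi). \tag{19}$$

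*Step 3: the leak grows.* Fix $0<\lambda'<\lambda\le1$, and now put $\ell=\lambda\xi$ and $\ell'=\lambda'\xi$. Let $\varphi$ have slope $1/\ell$ on $[\ell',\ell]$, slope $\ell'/(\ell s_0)$ on $[\ell,s_0]$, and slope zero elsewhere.

It suffices to check (9) on $[\ell',s_0]$. It is clear within each of the two pieces. For $\ell'\le s'\le\ell\le s\le s_0$,

$$\varphi(s)-\varphi(s')\le\left(1-\frac{s'}{\ell}\right)+\frac{s'}{\ell}\left(1-\frac{\ell}{s}\right)=1-\frac{s'}{s}.$$

So $\varphi$ is a test function. Its total increase is $1-\ell'/s_0=1-O(\xi)$.

Sum (10) over the epochs $j,\dots,k-1$ to get

$$\int(a_k^2-a_j^2)\,d\varphi\ge2\tau\sum_{i=j}^{k-1}\int(a_i-1)\,d\varphi-O(\xi).$$

By (19), the interval $[\ell,s_0]$ contributes $O(\xi)$ to each side. The interval $[\ell',\ell]$ has the fixed $d\varphi$-mass $1-\lambda'/\lambda$. By monotonicity in the level,

$$a_k(\lambda'\xi)^2\ge a_j(\lambda\xi)^2+2\tau\sum_{i=j}^{k-1}\big(a_i(\lambda\xi)-1\big)-O(\xi). \tag{20}$$

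Suppose that $a_j(\lambda\xi)\ge A-O(\xi)$ for a constant $A>1$. By (19), each summand in (20) is at least $-O(\xi)$. Thus $a_k(\lambda'\xi)\ge A-O(\xi)$ at all later times under consideration. Apply (20) again, with levels $\lambda''<\lambda'$ and over one unit of time:

$$a_{j+1/\tau}(\lambda''\xi)^2\ge A^2+2(A-1)-O(\xi).$$

Start from $j_0$ and repeat this $n$ times, lowering the level from $\theta_2\xi$ to $\theta_1\xi$ in $2n$ equal steps. At some time $t_k\le T+n$ we obtain $a_k(\theta_1\xi)\ge A_n-O(\xi)$. Then

$$m_k\ge\theta_1\xi\,(A_n^2-1-O(\xi)).$$

For small $\xi$ this contradicts (17) and (18). ∎

## 8 Comparison of Sweep Protocols and Bounds

It remains to bound the gap in Theorem 1(a). Take $x=0.9$ in (2). Since $1.8/\ln10>0.78$,

$$U(\sigma)\le(1-0.9\sigma)e^{-0.78\sigma}\le\frac{1-0.9\sigma}{1+0.78\sigma+0.3\sigma^2}<\frac{1-\sigma}{1+\sigma}+0.05 .$$

After clearing denominators, the last inequality becomes

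$$0.008\sigma+(1-\sigma)(0.05-0.189\sigma+0.285\sigma^2)>0 .$$

This holds because the quadratic has negative discriminant. The proof of Theorem 1 is complete.

The table gives rounded escape probabilities in the limit $r/R_0\to0$.

| $\sigma$ | Lower bound, any protocol | Lower bound, public route | Sparse spiral, $U(\sigma)$ | Random search, $e^{-2\sigma}$ |
|---|---|---|---|---|
| 0.25 | 0.563 | 0.607 | 0.607 | 0.607 |
| 0.50 | 0.250 | 0.333 | 0.363 | 0.368 |
| 0.70 | 0.090 | 0.176 | 0.214 | 0.247 |
| 0.90 | 0.010 | 0.053 | 0.074 | 0.165 |
| 0.99 | 0.0001 | 0.005 | 0.008 | 0.138 |

Every deterministic protocol has escape probability $1$ in all of these rows. At nine tenths of the critical speed, small random deviations from a public route raise the guaranteed detection probability from zero to more than $0.92$.

## 9 Conclusions

For thin sensors and routes that are public up to a vanishing error, random search and spiral sweeping are the two ends of one family of protocols. Up to a quarter of the critical speed, Koopman's formula is the exact optimum. Above a third of the critical speed, opening with one denser spiral does strictly better. Near the critical speed this protocol is asymptotically optimal, and the escape probability equals the relative shortfall in speed to first order. In the same limit, keeping the route secret does not change the speed at which detection becomes certain.

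We have not determined $S(\sigma)$ exactly for $1/4<\sigma<1$, nor the position of the transition within $[1/4,1/3]$. For secret routes and a watching evader, our results place the limiting escape probability between $(1-\sigma)^2$ and $U(\sigma)$, and its exact value remains open.
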